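\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\target}{v^{*}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{Noisy (Binary) Searching with a Fixed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary search among $n$ sorted elements when every comparison is flipped independently with probability $p<1/2$.
Dereniowski, \L{}ukasiewicz and Uzna\'nski [STACS 2025] proved that a uniformly random target can be found with failure probability $\delta$ using $(\log_2 n+\log_2\delta^{-1}+3)/I(p)$ queries in expectation, where $I(p)$ is the information gain of one reply.
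We give a self-contained proof of about one page, which uses only conditional expectation and Markov's inequality.
It holds for every fixed target, and it replaces the constant $3$ by $1$.
We keep their multiplicative weights but stop as soon as one unnormalized weight reaches $n/\delta$, following a decoding rule of Polyanskiy, Poor and Verd\'u [IEEE Trans.\ Inf.\ Theory, 2011].
The same argument gives the same bound for searching in any connected graph, which removes a $\log\log n$ term from the earlier bound.
One additional tail estimate recovers the worst-case bounds in both domains.
\end{abstract}

\textbf{Keywords:} Noisy Binary Search, Graph Searching, Multiplicative Weights, Query Complexity

\section{Introduction}

\subsection{Problem statement}

An unknown \emph{target} $\target$ is hidden in a set $V$ of $n\ge2$ elements.
An algorithm asks queries one at a time and may use earlier replies and random bits to choose them.
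Each reply is wrong with a known probability $0<p<\frac12$, independently of the past.
The algorithm has to name the target with probability at least $1-\delta$, and its cost is the number of queries.

We consider two search domains.
In \emph{binary search}, $V$ is linearly ordered and a query compares the target with a chosen element.
In \emph{graph search}, $V$ is the vertex set of a connected graph, and a query to a vertex either confirms that it is the target or points to a neighbor closer to the target.

\subsection{Overview of the results}

A noisy bit carries at most $I(p)=1+p\log_2p+(1-p)\log_2(1-p)$ bits of information, so the natural benchmark is $(\log_2 n)/I(p)$ queries.
The main theorem of Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} gives an expected cost of at most $(\log_2n+\log_2\delta^{-1}+3)/I(p)$ for a uniformly random target.
The purpose of this paper is a short proof of that theorem, in the following stronger form.

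\begin{theorem}\label{thm:bin-exp}
Let $0<p<\frac12$ and $0<\delta<1$. There is a binary search algorithm that, for \textbf{every} position of the target, errs with probability at most $\delta$ and asks at most
\[
\frac{1}{I(p)}\left(\log_2 n+\log_2\delta^{-1}+1\right)
\]
queries in \textbf{expectation}.
\end{theorem}

Averaging over the target gives the theorem of~\cite{DLU}.
Their corollary for an adversarial target, derived there by a random shift of the input, is also contained in Theorem~\ref{thm:bin-exp}.
The other three theorems of~\cite{DLU} follow with little additional work (see Table~\ref{tab:res}).

\begin{theorem}\label{thm:bin-worst}
Let $0<p<\frac12$, $0<\delta<1$ and $D=\log_2(2/\delta)$. There is a binary search algorithm that, for every position of the target, errs with probability at most $\delta$ and \textbf{always} asks at most
\[
\frac{1}{I(p)}\left(\log_2 n+4\sqrt{D\log_2 n}+10D\right)
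\]
queries.
\end{theorem}

\begin{theorem}\label{thm:graph-exp}
The guarantees of Theorem~\ref{thm:bin-exp} are achieved by a deterministic graph searching algorithm in every connected graph on $n$ vertices.
\end{theorem}

\begin{theorem}\label{thm:graph-worst}
The guarantees of Theorem~\ref{thm:bin-worst} are achieved by a deterministic graph searching algorithm in every connected graph on $n$ vertices.
\end{theorem}

\begin{table}[htb]
\caption{Each entry $X$ stands for a bound of $(\log_2 n+X)/I(p)$ queries. Here $D=\log_2(2/\delta)$. As in~\cite{DLU}, the term $\bigo(\log\delta^{-1})$ absorbs additive constants, so we write it as $\bigo(D)$.}
\label{tab:res}
\centering\small
\medskip
\begin{tabular}{lcc}
\toprule
\emph{Setting} & \emph{Bound in \cite{DLU}} & \emph{This paper}\\
\midrule
Binary, expected, uniform target & $\log_2\delta^{-1}+3$ & $\log_2\delta^{-1}+1$\\
Binary, expected, any target & $\bigo(D)$ & $\log_2\delta^{-1}+1$\\
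Graphs, expected & $\bigo(\log\log n+D)$ & $\log_2\delta^{-1}+1$\\
Both domains, worst case & $\bigo(\sqrt{D\log n}+D)$ & $4\sqrt{D\log_2n}+10D$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with previous works}

\subsubsection{Noisy binary search}

The idea of querying the median of the posterior distribution goes back to Horstein~\cite{Horstein}.
The following analyses of its discrete version are the closest to ours.
\begin{itemize}
\item Burnashev and Zigangirov~\cite{BZ} introduced random rounding of the median and obtained $(\log_2n+\log_2\delta^{-1}+\log_2\frac{1-p}{p})/I(p)$ expected queries under the uniform prior; see~\cite{WGZW} for an English account.
Their proof tunes the rounding probabilities so that the log-odds of the target drift upward, and it checks the drift in three cases.
The last term of their bound is unbounded as $p\to0$.
Our proof gives $\log_2(2(1-p))$ in its place, which is smaller for every $p<\frac12$.

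\item Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} observed that the total weight of the non-target elements does not grow in expectation, and verified this by a three-case computation.
They stop when some posterior probability reaches $1-\delta$.
To bound the stopping time they introduce infinitely many auxiliary stopping times at doubling thresholds, apply Markov's inequality at each, and sum the results.
They conclude with Wald's identity, whose integrability hypothesis takes a separate lemma based on Hoeffding's inequality.
\end{itemize}
We use the weights, the query distribution and the progress measure of~\cite{DLU}, but none of their lemmas is assumed.

\subsubsection{Noisy graph search}

Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} introduced the problem for general graphs and showed the usefulness of weighted medians.
Their algorithm was simplified in~\cite{DTUW} and again in~\cite{DLU}.
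The analysis in~\cite{DLU} treats vertices holding at least half of the weight separately and amortizes over runs of queries to such a vertex.
In the expected setting it bounds the error by a union bound over gambler's ruin phases, which is the source of the $\log\log n$ term.
We need no special treatment of such vertices and no phases.

\subsection{Overview of the techniques}

Two quantities govern the search: the weight of the target and the total weight $R$ of all other elements.
The logarithm of the first gains $I(p)$ per query on average, while $R$ does not grow on average.
A posterior stopping rule depends on their ratio, so the analysis of its running time has to control both at once.
We instead stop when some weight reaches the fixed value $n/\delta$.
Then the running time is bounded using only the target's weight, and the error is bounded using only $R$.

This stopping rule is borrowed from coding with feedback.
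Polyanskiy, Poor and Verd\'u~\cite[Theorem~3]{PPV} decode a random code when the information density of some message crosses a threshold, and the logarithms of our weights play the role of these densities.
Zhou and Hero~\cite{ZH} carried that scheme over to noisy twenty questions, where the queries are not restricted to comparisons.
The analysis in~\cite{PPV} uses independent random codewords, which comparisons cannot provide.
The point here is that the bound on $R$ is an adequate substitute.

Our second simplification concerns the bound on $R$ itself.
We describe the rounded median by \emph{independent} random signs whose weighted sum has mean zero.
The expected change of $R$ is then minus a square, with no cases to distinguish.
For graphs we show that the same $R$ works, whereas~\cite{DLU} tracks the weight outside the currently heaviest vertex.

The two estimates in Section~\ref{sec:expected} are elementary instances of Wald's identity~\cite{Wald} and Ville's inequality~\cite{Ville}, and we prove them directly.
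The time at which the target's weight crosses a fixed level is already used as an analytic device in~\cite{DLU}.
Nowak~\cite{Nowak} also combines sign notation with a supermartingale, namely the posterior odds against the target.

\subsection{Other related work}

Feige et al.~\cite{FRPU} gave a noisy binary search algorithm that is optimal up to a constant factor.
Ben-Or and Hassidim~\cite{BH} studied the optimal leading constant; gaps in their upper bound proof are discussed in~\cite{DLU}.
For fixed $p$, Gu and Xu~\cite{GX} determine the expected complexity up to a factor $1+o(1)$.
Their bound has an extra factor $1-\delta$ in the leading term and a smaller coefficient of $\log\delta^{-1}$, and we do not pursue these refinements.
Noise that varies with the queried position is treated in~\cite{KK,GP}.
For recent bounds with arbitrary subset queries see~\cite{Yavas}, and for other error models see the survey~\cite{Pelc}.

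\section{Preliminaries}\label{sec:prelim}

The target $\target$ is arbitrary and fixed throughout.
We put $\theta=1-2p\in(0,1)$, and we write $\E_t$ for the expectation conditioned on everything that happened in the first $t$ steps.
Given the past and the current query, the reply is correct with probability $1-p$.

\paragraph*{Binary search model}
Here $V=\{v_1<\dots<v_n\}$, and a query asks whether $\target<v_j$ for a chosen $j\in\{1,\dots,n\}$.
Thus we can ask whether $\target$ lies in any given prefix of $V$.
(For the full prefix $V$, ask whether $\target<v_1$ and negate the reply.)
The elements of the prefix are \emph{compatible} with the reply ``yes'', and the remaining elements with the reply ``no''.

\paragraph*{Graph search model}
Here $V$ is the vertex set of a connected, undirected, unweighted graph.
The reply to a query $q\in V$ is either $q$ itself or a neighbor $u$ of $q$.
The sets of vertices \emph{compatible} with these replies are, respectively,
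\[
C(q,q)=\{q\}\qquad\text{and}\qquad C(q,u)=\{v\in V:\dist(u,v)=\dist(q,v)-1\}.
\]
A reply is correct if $\target$ is compatible with it.
In each step an adversary, who knows the target, the past and the query, picks one correct and one incorrect reply.
A fresh coin then selects the incorrect one with probability $p$.

\paragraph*{Multiplicative weights}
Every element $v$ has a weight $\omega_t(v)$ after $t$ steps, and $\omega_t(U)=\sum_{v\in U}\omega_t(v)$ for $U\subseteq V$.
The weights are never normalized.

\begin{mdframed}
\begin{algo}[Weight updates]\label{alg:mwu}
Start with $\omega_0(v)=1$ for all $v\in V$.
After each reply, multiply the weights of the compatible elements by $1+\theta=2(1-p)$, and all other weights by $1-\theta=2p$.
\end{algo}
\end{mdframed}

In both models the target is compatible exactly with the correct replies.
So, whatever the past, a step multiplies its weight by $2(1-p)$ with probability $1-p$ and by $2p$ with probability $p$.
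In particular,
\begin{equation}\label{eq:drift}
\E_t\bigl[\log_2\omega_{t+1}(\target)\bigr]=\log_2\omega_t(\target)+I(p).
\end{equation}
We denote the remaining weight by $R_t=\omega_t(V\setminus\{\target\})$. Note that $R_0<n$.

\section{Binary Search Algorithm}\label{sec:binary}

\begin{mdframed}
\begin{algo}[Query selection for binary search]\label{alg:query}
Represent $v_1,\dots,v_n$ by consecutive segments of an interval, with lengths equal to their current weights.
Independently for each $v$, draw a uniform point of its segment.
Put $s(v)=+1$ if this point is left of the midpoint of the whole interval, and $s(v)=-1$ otherwise.
Ask whether $\target$ lies in the prefix $\{v:s(v)=+1\}$.
\end{algo}
\end{mdframed}

Only a segment containing the midpoint can have a random sign, so one biased coin per step is enough.
The inequality below is due to~\cite{DLU}; we give a shorter proof.

\begin{lemma}\label{lem:binary}
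If step $t+1$ uses Algorithm~\ref{alg:query}, then $\E_t[R_{t+1}]\le R_t$.
\end{lemma}

\begin{proof}
Let $m(v)=\E_t[s(v)]$.
Then $\omega_t(v)m(v)$ is the length of the part of the segment of $v$ left of the midpoint, minus the length of the part right of it.
Hence $\sum_{v\in V}\omega_t(v)m(v)=0$.

Encode ``yes'' as $+1$ and ``no'' as $-1$.
The reply is $z\,s(\target)$, where the noise $z\in\{-1,+1\}$ has mean $\theta$ and is independent of the signs.
The update multiplies the weight of $v$ by $1+\theta z\,s(\target)s(v)$.
For $v\ne\target$ the variables $z$, $s(\target)$ and $s(v)$ are independent, so
\[
\E_t[R_{t+1}]-R_t
=\theta^2m(\target)\sum_{v\ne\target}\omega_t(v)m(v)
=-\theta^2\,\omega_t(\target)\,m(\target)^2\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bin-exp} (Expected number of queries)}\label{sec:expected}

\begin{mdframed}
\begin{algo}[Threshold stopping]\label{alg:expected}
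While all weights are below $n/\delta$, ask a query by Algorithm~\ref{alg:query} and update the weights by Algorithm~\ref{alg:mwu}.
Then return an element of weight at least $n/\delta$.
\end{algo}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:bin-exp}]
Let $T$ be the number of queries, a priori possibly infinite.
Once the algorithm stops we keep the weights frozen, so that $\omega_t$ is defined for all $t$.

\emph{Length.}
A weight starts below $n/\delta$ and is updated only while it is below $n/\delta$.
So $\omega_t(\target)\le(1+\theta)n/\delta\le 2n/\delta$ for all $t$.
Step $j$ takes place exactly when $T\ge j$, an event determined by the first $j-1$ steps.
Summing~\eqref{eq:drift} over those of the first $t$ steps that take place, we get
\[
I(p)\sum_{j=1}^{t}\Pr[T\ge j]=\E\bigl[\log_2\omega_t(\target)\bigr]\le\log_2\frac{2n}{\delta}.
\]
As $t\to\infty$ the left side tends to $I(p)\,\E[T]$, which gives the claimed bound.
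In particular, the algorithm stops almost surely.

\emph{Error.}
A step does not increase $R_t$ in expectation, by Lemma~\ref{lem:binary}, and frozen weights do not change.
So $\E[R_t]\le R_0<n$ for all $t$.
If a wrong element is returned within $t$ steps, then $R_t\ge n/\delta$.
By Markov's inequality this has probability at most $\delta$.
Letting $t\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bin-worst} (Worst-case number of queries)}\label{sec:worst}

Recall that $D=\log_2(2/\delta)>1$, and let $L=\log_2n+D$.
As in~\cite{DLU}, we run the same process for a fixed number of steps.

\begin{mdframed}
\begin{algo}[Fixed-length stopping]\label{alg:worst}
Perform $Q=\bigl\lceil(\sqrt L+2\sqrt D)^2/I(p)\bigr\rceil$ steps using Algorithms~\ref{alg:query} and~\ref{alg:mwu}.
Return an element of largest weight.
\end{algo}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:bin-worst}]
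Since $I(p)\le1\le D$ and $\sqrt L\le\sqrt{\log_2n}+\sqrt D$, the length satisfies
\[
I(p)Q\le L+4\sqrt{LD}+4D+1\le\log_2n+4\sqrt{D\log_2n}+10D.
\]
The output is correct whenever $R_Q<2^L<\omega_Q(\target)$.
By Lemma~\ref{lem:binary} and Markov's inequality, the first inequality fails with probability at most $n2^{-L}=\delta/2$.

For the second, put $x=I(p)Q>L$ and $\lambda=(x-L)/(2x)\in(0,1)$.
The weight $\omega_Q(\target)$ is a product of $Q$ independent copies of the factor $M$ from Lemma~\ref{lem:moment}.
That lemma and Markov's inequality for $\omega_Q(\target)^{-\lambda}$ give\footnote{The corresponding step of~\cite{DLU} asserts that the number of errors in $\tau$ queries exceeds $p\tau+\sqrt{2p(1-p)\tau\ln\delta^{-1}}$ with probability at most $\delta$. This can fail for small $p$, e.g.\ for $\tau=1$, $p=10^{-2}$, $\delta=10^{-3}$. Lemma~\ref{lem:moment} holds for all $0<p<\frac12$.}
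\[
\Pr\bigl[\omega_Q(\target)\le2^L\bigr]\le2^{\lambda L-\lambda(1-\lambda)x}=2^{-(x-L)^2/(4x)}.
\]
Finally, $(x-L)/\sqrt x\ge\sqrt x-\sqrt L\ge2\sqrt D$, so this probability is at most $2^{-D}=\delta/2$.
\end{proof}

\section{Graph Searching Algorithm}\label{sec:graph}

Only the choice of the query changes.

\begin{mdframed}
\begin{algo}[Query selection for graphs]\label{alg:median}
In step $t+1$, query a \emph{median}, that is, a vertex $q$ minimizing $\Phi(q)=\sum_{v\in V}\omega_t(v)\dist(q,v)$.
\end{algo}
\end{mdframed}

\begin{lemma}[\cite{EKS}]\label{lem:median}
If $u$ is a neighbor of a median $q$, then $\omega_t(C(q,u))\le\omega_t(V)/2$.
\end{lemma}

\begin{proof}
Moving from $q$ to $u$ lowers the distance to each vertex of $C(q,u)$ by one and raises any other distance by at most one.
So $0\le\Phi(u)-\Phi(q)\le\omega_t(V)-2\omega_t(C(q,u))$.
\end{proof}

\begin{lemma}\label{lem:graph}
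If step $t+1$ uses Algorithm~\ref{alg:median}, then $\E_t[R_{t+1}]\le R_t$ for every adversary.
\end{lemma}

\begin{proof}
Condition on the two replies picked by the adversary.
Let $C\ni\target$ and $C'\not\ni\target$ be the sets compatible with the correct and the incorrect one.
Put $a=\omega_t(C\setminus\{\target\})$ and $b=\omega_t(C')$.

First, $a\le R_t/2$.
Indeed, if $q=\target$ then $a=0$, and otherwise Lemma~\ref{lem:median} gives $a\le\omega_t(V)/2-\omega_t(\target)\le R_t/2$.

Second, $a+b\le R_t$, which is the same as $\omega_t(C)+\omega_t(C')\le\omega_t(V)$.
If both replies are neighbors of $q$, this follows from Lemma~\ref{lem:median}.
Otherwise one of the sets is $\{q\}$ and the other avoids $q$, so they are disjoint.

Let $c$ be the non-target weight compatible with the delivered reply.
Then $R_{t+1}=R_t+\theta(2c-R_t)$, and the expectation of $c$ is
\[
(1-p)a+pb=(1-2p)a+p(a+b)\le R_t/2.\qedhere
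\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:graph-exp} and~\ref{thm:graph-worst}}

Run Algorithms~\ref{alg:expected} and~\ref{alg:worst} with Algorithm~\ref{alg:median} in place of Algorithm~\ref{alg:query}, breaking ties by a fixed order.
The proofs in Sections~\ref{sec:expected} and~\ref{sec:worst} use two facts about a step.
One is the distribution of the factor multiplying the target's weight, which is the same in both models.
The other is $\E_t[R_{t+1}]\le R_t$, which is now supplied by Lemma~\ref{lem:graph}.
Both proofs therefore apply unchanged. \qed

\begin{thebibliography}{99}\small

\bibitem{BH} M.~Ben-Or and A.~Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). In \emph{FOCS}, pages 221--230, 2008.

\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem for controlled observations. \emph{Problemy Peredachi Informatsii}, 10(3):51--61, 1974.

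\bibitem{DLU} D.~Dereniowski, A.~\L{}ukasiewicz and P.~Uzna\'nski. Noisy (binary) searching: simple, fast and correct. In \emph{STACS}, LIPIcs 327, article 29, 2025. arXiv:2107.05753.

\bibitem{DTUW} D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski and D.~Wolleb-Graf. A framework for searching in graphs in the presence of errors. In \emph{SOSA}, 2019. arXiv:1804.02075.

\bibitem{EKS} E.~Emamjomeh-Zadeh, D.~Kempe and V.~Singhal. Deterministic and probabilistic binary search in graphs. In \emph{STOC}, 2016. arXiv:1503.00805.

\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.

\bibitem{GP} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. In \emph{ICALP}, 2024. arXiv:2311.00840.

\bibitem{GX} Y.~Gu and Y.~Xu. Optimal bounds for noisy sorting. In \emph{STOC}, 2023. arXiv:2302.12440.

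\bibitem{Horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 9(3):136--143, 1963.

\bibitem{KK} R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.

\bibitem{Nowak} R.~D. Nowak. The geometry of generalized binary search. \emph{IEEE Trans. Inf. Theory}, 57(12), 2011. arXiv:0910.4397.

\bibitem{Pelc} A.~Pelc. Searching games with errors---fifty years of coping with liars. \emph{Theoret. Comput. Sci.}, 270:71--109, 2002.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Feedback in the non-asymptotic regime. \emph{IEEE Trans. Inf. Theory}, 57(8):4903--4925, 2011.

\bibitem{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{Wald} A.~Wald. Some generalizations of the theory of cumulative sums of random variables. \emph{Ann. Math. Statist.}, 16(3):287--293, 1945.

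\bibitem{WGZW} Z.~Wang, N.~Ghaddar, B.~Zhu and L.~Wang. Noisy sorting capacity. arXiv:2202.01446.

\bibitem{Yavas} R.~C. Yavas. Posterior matching over binary-input memoryless symmetric channels: non-asymptotic bounds and low-complexity encoding. arXiv:2604.03038, 2026.

\bibitem{ZH} L.~Zhou and A.~Hero. Achievable resolution limits for the noisy adaptive 20 questions problem. arXiv:2105.00265, 2021.

\end{thebibliography}

\appendix

\section{Deferred Proof}

The following estimate is needed only for the worst-case bounds.

\begin{lemma}\label{lem:moment}
Let $M$ equal $2(1-p)$ with probability $1-p$ and $2p$ with probability $p$.
Then $\E[M^{-\lambda}]\le2^{-\lambda(1-\lambda)I(p)}$ for all $0<\lambda<1$.
\end{lemma}

\begin{proof}
For $0\le y<1$ define
\[
f(y)=\frac{(1+y)^{1-\lambda}+(1-y)^{1-\lambda}}{2},\qquad
g(y)=\frac{(1+y)\ln(1+y)+(1-y)\ln(1-y)}{2}.
\]
Then $f(\theta)=\E[M^{-\lambda}]$ and $g(\theta)=I(p)\ln2$.
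Also $f(0)=1$ and $f'(0)=g(0)=g'(0)=0$, while $g''(y)=\frac12\bigl((1+y)^{-1}+(1-y)^{-1}\bigr)\ge1$.
By convexity of $r\mapsto r^{1+\lambda}$,
\[
-\frac{f''(y)}{\lambda(1-\lambda)}=\frac{(1+y)^{-1-\lambda}+(1-y)^{-1-\lambda}}{2}\ge g''(y)^{1+\lambda}\ge g''(y).
\]
Integrating twice gives $f(\theta)\le1-\lambda(1-\lambda)g(\theta)\le e^{-\lambda(1-\lambda)g(\theta)}=2^{-\lambda(1-\lambda)I(p)}$.
\end{proof}

\end{document}
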